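\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Uniform size of modified Wilcoxon-Mann-Whitney tests\\ of stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Wilcoxon-Mann-Whitney test of Beare and Clarke uses a bootstrap critical value that depends on a contact set threshold $\tau_n$ and is bounded below by a floor $\eta$. Its level is known to hold pointwise, for absolutely continuous P-P curves and fixed $\eta>0$. We prove that it holds uniformly over the entire null hypothesis, with no restriction on the P-P curve or the copula. We then let the floor vanish. With independent samples, or with uniformly nondegenerate matched pairs, any floor $\eta_n\gg n^{-3/2}$ gives a uniformly valid test if and only if $\Phi(-\tau_n)\sqrt{\log(2+1/\eta_n)}\to0$. At conventional levels the order $n^{-3/2}$ cannot be lowered: without a floor the test is not even pointwise valid. With unrestricted matched pairs and a slowly vanishing floor, the critical order of $\tau_n$ is instead $\eta_n^{-2}$.

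\medskip
\noindent\emph{Keywords:} Bootstrap, Contact set, P-P plot, Stochastic dominance, Uniform inference

\noindent\emph{JEL:} C12, C14, C15
\end{abstract}

\section{Introduction}\label{sec:intro}

Tests of stochastic dominance allow economists to rank distributions of incomes, returns or treatment outcomes without committing to a utility function. Early procedures, such as those of \citet{M89} and \citet{BD03}, are calibrated at the least favorable case of equal distributions. \citet{LSW10} gained power by restricting the bootstrap statistic to an estimate of the contact set, on which the two distributions agree. \citet{DH16} obtained a similar effect by recentering, and \citet{FS19} supplied a general theory. These methods share a difficulty. When the contact set is small, the statistic and the critical value may both tend to zero, and first-order asymptotics do not reveal which is larger. The usual remedies are to exclude such cases by assumption or, as in \citet{AS13}, to raise the critical value by means of a small positive constant.

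\citet{BC26} brought contact set estimation to the one-sided Wilcoxon-Mann-Whitney (WMW) statistic of \citet{ST96}, which measures the area by which the procentile-procentile (P-P) plot exceeds the diagonal. Their test is rank-based and applies to both independent samples and matched pairs. It involves a threshold $\tau_n\to\infty$ for the contact set and a floor $\eta>0$ for the critical value. Their main result, Proposition 3.2, concerns a fixed distribution with an absolutely continuous P-P curve that satisfies a nondegeneracy condition. The limiting rejection probability is the nominal level (as $\eta\downarrow0$) on the boundary of the null, zero in its interior, and one under the alternative. On the evidence of simulations they recommend $\eta=0$, a choice that their result does not cover in the interior of the null.

This article studies the size of the same test, that is, its largest rejection probability over the null. For fixed $\eta>0$ we show that the asymptotic size is at most the nominal level, with neither absolute continuity nor nondegeneracy assumed. Our main result goes further. For independent samples and uniformly nondegenerate pairs, it lets the floor vanish at any rate slower than $n^{-3/2}$, and gives a condition on $\tau_n$ that is necessary and sufficient for size control. If the floor decays polynomially and $\tau_n=c\sqrt{\log\log n}$, the condition is $c\geq1$, and for $c<1$ the size tends to one. We also find the critical order of $\tau_n$ when the copula is unrestricted, and we show that the floor cannot be dispensed with.

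Section~\ref{sec:test} defines the test and Section~\ref{sec:results} states the results. Section~\ref{sec:relation} compares them with earlier uniformity results. Section~\ref{sec:final} lists the cases left open, and Section~\ref{sec:proofs} contains the proofs.

\section{The modified Wilcoxon-Mann-Whitney test}\label{sec:test}

\subsection{Null configurations and sampling frameworks}

Let $F_1$ and $F_2$ be cumulative distribution functions (cdfs) on $\mathbb R$ with quantile functions $Q_1$ and $Q_2$. The P-P curve is $R=F_1\circ Q_2$ on $(0,1)$, extended to $[0,1]$ by one-sided limits. The hypotheses are
\[
\mathrm H_0:R(u)\leq u\text{ for all }u;\qquad \mathrm H_1:R(u)>u\text{ for some }u.
\]
The null implies $F_1\leq F_2$, and is equivalent to it when $F_1$ and $F_2$ have no common atom. The contact set is $B_0=\{u\in(0,1):R(u)=u\}$. We observe iid samples $\{X_i^1\}_{i=1}^{n_1}$ from $F_1$ and $\{X_i^2\}_{i=1}^{n_2}$ from $F_2$, where $n_2=n$. Put $T_n=n_1n_2/(n_1+n_2)$ and $\lambda_n=n_2/(n_1+n_2)$.

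\begin{assumption}\label{ass:data}
One of the following holds.
\begin{enumerate}[label=\upshape(\roman*)]
\item (\emph{Independent sampling.}) The samples are independent and $\lambda_n\to\lambda\in(0,1)$. In this case we set $C(u,v)=uv$.
\item (\emph{Matched pairs.}) $n_1=n$, and the pairs $(X_i^1,X_i^2)$ are iid with copula $C$.
\end{enumerate}
\end{assumption}

A \emph{configuration} is a triple $P=(F_1,F_2,C)$. For $\delta\in[0,1]$, let $\mathcal P_\delta$ be the set of configurations in the given sampling framework that satisfy $\mathrm H_0$ and
\begin{equation}\label{eq:delta}
u-C(u,u)\geq\delta u(1-u)\quad\text{for all }u\in[0,1].
\end{equation}
Thus $\mathcal P_0$ is the entire null. Under independent sampling, so is every $\mathcal P_\delta$. A copula satisfies \eqref{eq:delta} for some $\delta>0$ if $C(u,u)<u$ on $(0,1)$ and both of its tail dependence coefficients are less than one. No continuity is required of $F_1$, $F_2$ or $R$.

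\subsection{Construction of test statistic and critical value}

The definitions here are those of \citet{BC26}. Let $\hat F_1,\hat F_2$ be the empirical cdfs and $\hat R$ their P-P curve. Let $\hat R^*$ be the same curve computed from a bootstrap sample. The two samples are resampled separately under independent sampling, and pairs are resampled under matched pairs. For $i=1,\dots,n$ put
\[
\hat D_i=T_n^{1/2}\bigl(\hat R(i/n)-i/n\bigr),\qquad
\hat\Delta_i=T_n^{1/2}\bigl(\hat R^*(i/n)-\hat R(i/n)\bigr),\qquad
\hat V_i=i/n-\hat C(i/n,i/n).
\]
Here $\hat C(u,v)=uv$ under independent sampling, and $\hat C(u,v)=n^{-1}\sum_l\1(\hat F_1(X^1_l)\leq u,\hat F_2(X_l^2)\leq v)$ under matched pairs. Call $i$ \emph{selected} if $\hat D_i>-\tau_n\hat V_i^{1/2}$. With $x_+=\max\{x,0\}$, the WMW statistic and its modified bootstrap version are
\[
\hat S=\frac1n\sum_{i=1}^n(\hat D_i)_+,\qquad
\tilde S^*=\frac1n\sum_{i\text{ selected}}(\hat\Delta_i)_+.
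\]
Let $\tilde c$ be the $(1-\alpha)$-quantile of $\tilde S^*$ conditional on the data. The rejection probability at $P$ and the size over a class $\mathcal P$ are
\[
\pi_n(P)=\PP\bigl(\hat S>\max\{\tilde c,\eta_n\}\bigr),\qquad
\pi_n(\mathcal P)=\sup_{P\in\mathcal P}\pi_n(P).
\]
We keep the original conditions on $\alpha$ and $\tau_n$, and let the floor depend on $n$.

\begin{assumption}\label{ass:tune}
$\alpha\in(0,1/2)$, $\tau_n\to\infty$, $T_n^{-1/2}\tau_n\to0$, and $\eta_n\geq0$ is bounded.
\end{assumption}

\section{Asymptotic properties}\label{sec:results}

\subsection{Size with independent samples or nondegenerate pairs}

Let $\Phi$ be the standard normal cdf. The following is our main result.

\begin{proposition}\label{prop:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:tune} hold, that $\delta\in(0,1]$, and that $n^{3/2}\eta_n\to\infty$. Let
\[
\kappa_n=\Phi(-\tau_n)\sqrt{\log(2+1/\eta_n)}.
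\]
\begin{enumerate}[label=\upshape(\roman*)]
\item $\limsup_n\pi_n(\mathcal P_\delta)\leq\alpha$ if and only if $\kappa_n\to0$.
\item If $\kappa_n\to\infty$ then $\pi_n(\mathcal P_\delta)\to1$.
\end{enumerate}
\end{proposition}

For a fixed floor, $\kappa_n\to0$ is automatic. If instead $\log(1/\eta_n)$ is of order $\log n$ and $\tau_n=c\sqrt{\log\log n}$, then $\kappa_n$ is of order $(\log n)^{(1-c^2)/2}/\sqrt{\log\log n}$. Size is then controlled for $c\geq1$ and tends to one for $c<1$. For example, the choice
\[
\tau_n=\sqrt{\log\log n},\qquad \eta_n=n^{-3/2}\log n
\]
is valid over the entire null under independent sampling. The empirical illustration of \citet{BC26} uses $\tau_n\approx.35\sqrt{\log\log(n_1+n_2)}$. Since lowering the floor can only increase size, this rule with $\eta_n=0$ has size tending to one. The divergence of $\kappa_n$ is very slow, so there is no conflict with their simulations.

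The form of $\kappa_n$ can be explained as follows. A contact set can be spread over about $K=\log(1/\eta_n)$ scales in a tail, each of which contributes equally to $\hat S$. The standard deviation of $\hat S$ is then about $K^{-1/2}$ times its mean. Selection discards a fraction $\Phi(-\tau_n)$ of the contact set, and this loss must be small relative to $K^{-1/2}$.

\subsection{Size with unrestricted matched pairs}

Without \eqref{eq:delta}, a vanishing floor calls for a much larger threshold.

\begin{proposition}\label{prop:pairs}
Suppose that Assumptions~\ref{ass:data}(ii) and~\ref{ass:tune} hold, and that $\eta_n\geq n^{-1/1000}$ for all large $n$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\tau_n\eta_n^2\to\infty$ then $\limsup_n\pi_n(\mathcal P_0)\leq\alpha$.
\item If $\tau_n\eta_n^2\to0$ then $\pi_n(\mathcal P_0)\to1$.
\end{enumerate}
\end{proposition}

By Propositions~\ref{prop:main} and~\ref{prop:pairs}, the test with any fixed floor $\eta>0$ is uniformly valid over the entire null in both sampling frameworks. The negative assertions of the two results are proved using continuous marginals and Lipschitz P-P curves, so they are not caused by admitting jumps in $R$.

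\subsection{Rejection probabilities at fixed configurations}

A floor of order smaller than $n^{-3/2}$ is insufficient, whatever the threshold.

\begin{proposition}\label{prop:floor}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:tune} hold, that $n_1=n_2$, and that $n^{3/2}\eta_n\to0$. There is a fixed configuration $P$ with $\limsup_n\pi_n(P)>0.1$ that has continuous marginals, the product copula, and an absolutely continuous P-P curve satisfying $R(u)<u$ on $(0,1)$.
\end{proposition}

This configuration meets all the assumptions of \citet{BC26}. Hence part (ii) of their Proposition 3.2 does not extend to $\eta=0$, and the test without a floor is not pointwise valid at any level $\alpha\leq0.1$. On the other hand, the conclusions of that proposition do not need absolute continuity.

\begin{proposition}\label{prop:fixed}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:tune} hold. Fix any configuration $P$ and let $B_1=\{u\in B_0:C(u,u)<u\}$.
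\begin{enumerate}[label=\upshape(\roman*)]
\item If $\mathrm H_0$ is true, $B_1$ has positive measure and $\eta_n\to0$, then $\pi_n(P)\to\alpha$.
\item If $\mathrm H_0$ is true, $B_1$ has measure zero and $\liminf_n\eta_n>0$, then $\pi_n(P)\to0$.
\item If $\mathrm H_1$ is true then $\pi_n(P)\to1$.
\end{enumerate}
\end{proposition}

In particular, whenever Proposition~\ref{prop:main} or~\ref{prop:pairs} gives size control with $\eta_n\to0$, the size converges to exactly $\alpha$.

\section{Relation to earlier uniformity results}\label{sec:relation}

\citet{LSW10} prove uniform validity of their test under a regularity condition that excludes degenerate null configurations. \citet{AS13} and \citet{DH16} accommodate such configurations by means of a fixed positive constant. For kernel-based tests of functional inequalities, \citet{LSW18} keep the critical value above the bootstrap mean by a margin of the same order as the standard deviation in nondegenerate cases, and their contact set threshold grows faster than $\sqrt{\log n}$. In each of these results the safeguard does not vanish on the natural scale of the statistic. In Proposition~\ref{prop:main} it may be almost as small as the least positive value of $\hat S$, which is $2^{-1/2}n^{-3/2}$ when $n_1=n_2$. We know of no earlier necessary and sufficient condition on the threshold for this test.

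For independent samples, \citet{BCK26} prove that permutation tests of dominance control size in finite samples, even with ties. That guarantee is stronger than an asymptotic one, but it concerns tests that do not estimate the contact set, and it does not cover matched pairs.

The proof in \citet{BC26} applies the delta-method of \citet{FS19} to the process $T_n^{1/2}(\hat R-R)$. By \citet{BK26}, this process converges in distribution in $L^1[0,1]$ only if $R$ is absolutely continuous, so a different argument is needed here. Ours rests on the monotonicity of $R$. After touching the diagonal, $R$ cannot fall away from it faster than at unit rate. Each stretch of near-contact is therefore followed by a stretch that adds almost nothing to $\hat S$ but is still selected, and so raises $\tilde c$. We show that this surplus absorbs the errors caused by irregularity of $R$, simultaneously at every scale.

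\section{Final remarks}\label{sec:final}

The modified WMW test is uniformly valid provided that its two tuning parameters are chosen together. Some boundary cases remain open. We have not treated floors of exact order $n^{-3/2}$, and Proposition~\ref{prop:floor} shows this order to be sharp only for equal sample sizes and $\alpha\leq0.1$. Proposition~\ref{prop:pairs} does not cover a positive finite limit of $\tau_n\eta_n^2$, and its exponent $1/1000$ has not been optimized.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:coupling}--\ref{sec:gauss} contain auxiliary lemmas. The positive parts of Propositions~\ref{prop:main} and~\ref{prop:pairs} are proved in Section~\ref{sec:upper}, and the negative parts in Section~\ref{sec:lower}. Propositions~\ref{prop:floor} and~\ref{prop:fixed} are proved in Section~\ref{sec:fixed}.

To bound size it suffices to consider an arbitrary sequence of null configurations. We usually suppress the index $n$, and all assertions are for large $n$. We write ``whp'' for ``with probability tending to one'', jointly over the data and the bootstrap sample. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on the configuration, or on the cells and blocks defined below. Lebesgue measure is $|\cdot|$ and total variation is $\TV$. We use four known facts.

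\begin{enumerate}[label=\upshape(F\arabic*)]
\item A centered sum of $k$ iid variables with variance $v$ and third absolute central moment $m$ can be coupled with an $N(0,kv)$ variable at $L^1$ distance at most a universal multiple of $m/v$ \citep{E58}. Taking Poisson$(x/k)$ summands with $k$ large shows that Poisson$(x)$ and $N(x,x)$ can be coupled at an $L^1$ distance bounded uniformly in $x$.
\item A continuous convex function of a Gaussian element of a separable Banach space has a log-concave cdf \citep{B74}.
\item If a continuous function $Y$ of such an element is $\Sigma$-Lipschitz with respect to the Cameron-Martin norm, then $\PP(Y\geq q-x\Sigma)\geq\Phi(\Phi^{-1}(\PP(Y\geq q))+x)$ for $x\geq0$ \citep{B75}.
\item If $\xi,\xi'$ are jointly Gaussian standard normal vectors whose cross-covariance is $r\geq0$ times the identity, then $\Cov(g(\xi),g(\xi'))\leq r\,\E g(\xi)^2$ for square integrable $g$. This is the inequality of \citet{G41}, and follows in any dimension from the Hermite expansion.
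\end{enumerate}

\subsection{A weighted Gaussian coupling}\label{sec:coupling}

As in \citet{BK26}, write $X_i^k=Q_k(U_i^k)$ with uniform variables $U_i^k$, the pairs having law $C$ under matched pairs. Let $G_k$ and $G_k^*$ be the empirical and bootstrap cdfs of the $U_i^k$, also regarded as measures. Let $v_i$ and $v_i^*$ be the $i$th order statistics of the second uniform sample and of its bootstrap sample. Then
\[
\hat R(i/n)=G_1(R(v_i)),\qquad \hat R^*(i/n)=G_1^*(R(v_i^*)),\qquad i/n=G_2(v_i).
\]
Put $h=T_n^{-1/2}$ and $d(u)=(u-R(u))/h\geq0$. In the proofs we set $R(u)=u$ for $u\notin(0,1)$. Under $\mathrm H_0$ this keeps $R$ nondecreasing, so
\begin{equation}\label{eq:slope}
d(v)\leq d(u)+(v-u)/h\quad\text{for }u\leq v.
\end{equation}
Define
\[
a_n(u)=\frac{G_1(u)-u}{h},\quad b_n(u)=\frac{u-G_2(u)}{h},\quad
a_n^*=\frac{G_1^*-G_1}{h},\quad b_n^*=\frac{G_2-G_2^*}{h}.
\]
Let $\mathcal B$ be a tied-down Brownian sheet with intensity $C$. Put $a(u)=\lambda_n^{1/2}\mathcal B(u,1)$, $b(u)=-(1-\lambda_n)^{1/2}\mathcal B(1,u)$ and $Z=a+b$. In both frameworks $Z$ has covariance
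\[
\Gamma(u,v)=u\wedge v-\tfrac12\bigl(C(u,v)+C(v,u)\bigr),\qquad \sigma^2(u):=\Gamma(u,u)=u-C(u,u).
\]
The function $\sigma^2$ is $1$-Lipschitz, as is $\Gamma$ in each argument. By the Fr\'echet-Hoeffding bounds,
\begin{equation}\label{eq:Gamma}
0\leq\Gamma(u,v)\leq\min\{u,v,1-u,1-v\}.
\end{equation}

Let $J=\lfloor n^{1/20}\rfloor$ and $t_j=\frac12(j/J)^{20}$. The two \emph{cells of index} $j\in\{1,\dots,J\}$ are $(t_{j-1},t_j]$ and $(1-t_j,1-t_{j-1}]$. For a cell $L$ of index $j$, let $t_L$ be its endpoint nearest to $1/2$, and let $L^+$ be the union of $L$ and the adjacent cells. Put
\[
s=t_j^{1/2},\qquad e=sj^{-1/4},\qquad \rho=1/24.
\]
Then $\sigma(t_L)\leq s$, $|L|\asymp s^2/j$ and $h\asymp sj^{-10}$. Let $j_n\leq J$ be integers tending to infinity, to be chosen later.

The next lemma is a crude analogue, uniform in the copula, of the weighted approximations of \citet{CCHM86} and \citet{CM89}. Poissonization was used to couple the bootstrap process by \citet{CHK00}.

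\begin{lemma}\label{lem:coupling}
The data, the bootstrap sample, $(a,b)$, a copy $(a^*,b^*)$ of $(a,b)$, and a $\sigma$-field $\mathcal F$ can be constructed with the following properties. The data and $(a,b)$ are $\mathcal F$-measurable, the bootstrap sample has its usual conditional law given $\mathcal F$, and $(a^*,b^*)$ is independent of $\mathcal F$. On an event $\Omega$ that holds whp, every cell $L$ of index $j\geq j_n$ satisfies:
\begin{enumerate}[label=\upshape(\roman*)]
\item For $f\in\{a,b,a^*,b^*\}$, $|f(t_L)|\leq sj^\rho$, and both $f_n$ and $f$ are within $e$ of $f(t_L)$ on $L^+$.
\item If $v_i\in L$ then $\hat V_i^{1/2}\geq\sigma(t_L)-sj^{-1/3}$. If $F_1$ and $F_2$ are continuous, then also $\hat V_i^{1/2}\leq\sigma(t_L)+sj^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be any of the eight processes $f_n,f$, and let $I$ be an interval with $n|I|\gtrsim1$. Then
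\begin{equation}\label{eq:moment}
\E\sup_{u,v\in I}|g(u)-g(v)|^8\lesssim|I|^4.
\end{equation}
For Brownian bridges this is standard. For the other processes, symmetrize (conditionally on the data for the bootstrap) and apply the L\'evy and Khintchine inequalities. This bounds the left side by a multiple of $\E(m/n)^4$, where $m$ counts the sample or bootstrap points in $I$. Binomial moment bounds give $\E m^4\lesssim(1+n|I|)^4$.

We next construct a coupling with
\begin{equation}\label{eq:grid}
\E|f_n(t_L)-f(t_L)|\lesssim sj^{-5}.
\end{equation}
Consider matched pairs. Partition the unit square into \emph{pieces} of two kinds. The first are products of two cells whose indices satisfy $j\leq j'^2$ and $j'\leq j^2$. The second are the sets $L\times M_L$ and $M_L\times L$, where $L$ has index $j$ and $M_L$ is the union of the cells of index exceeding $j^2$. There are $O(J^2)=O(n^{1/4})$ pieces. Denote their probabilities by $p_k$.

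Extend the sample to an infinite iid sequence, and let $m$ be an independent Poisson$(n)$ variable. The counts $m_k$ of the first $m$ points in the pieces are independent Poisson$(np_k)$ variables. By (F1) there are independent standard normal $\xi_k$ with $\E|m_k-np_k-\sqrt{np_k}\,\xi_k|\lesssim1$. Extend the variables $\sqrt{p_k}\,\xi_k$ to a white noise $\mathcal W$ with intensity $C$, and put $\mathcal B(E)=\mathcal W(E)-C(E)\mathcal W([0,1]^2)$. If $E$ is a union of $r$ pieces, then
\begin{equation}\label{eq:pieces}
\E\Bigl|\sum_{i\leq n}\bigl(\1_E(U_i^1,U_i^2)-C(E)\bigr)-\sqrt n\,\mathcal B(E)\Bigr|\lesssim r+n^{1/4}C(E)^{1/2}.
\end{equation}
Indeed, changing the range of summation to $i\leq m$ costs at most $(C(E)\,\E|m-n|)^{1/2}$. Replacing the counts by normal variables then costs $O(r+J^2C(E))$.

Let $\mathcal F$ be generated by all the variables constructed so far. Conditionally on $\mathcal F$, repeat the construction for draws from the empirical measure, whose piece probabilities we call $\hat p_k$. The resulting $\xi_k^*$ are conditionally iid standard normal, and hence independent of $\mathcal F$. Using fresh randomness, extend $\sqrt{p_k}\,\xi_k^*$ to a white noise with intensity $C$, and define $\mathcal B^*$ from it. We have $\E(\sqrt{n\hat p_k}-\sqrt{np_k})^2\leq1$. The empirical measure of $E$ has variance at most $1/n$ and second moment at most $C(E)$. Thus \eqref{eq:pieces} also holds for the bootstrap process and $\mathcal B^*$.

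Now $f_n(t_L)$ is a constant multiple of the empirical or bootstrap process evaluated at a marginal tail strip of probability $s^2$. The strip is a union of $O(j^3)$ pieces and of a remainder on which the other coordinate has index less than $\sqrt j$. The remainder has probability at most $2s^2j^{-10}$, so it contributes $O(sj^{-5})$ in $L^2$ to each process. Since $n^{-1/2}j^3+n^{-1/4}s\lesssim sj^{-5}$, we obtain \eqref{eq:grid}. Under independent sampling, apply the same construction to each sample separately, with the cells as pieces.

By \eqref{eq:moment}, \eqref{eq:grid}, Markov's inequality and the normal tail bound, (i) fails at a cell of index $j$ with probability $O(j^{-2})$. Summing over $j\geq j_n$ proves (i).

For (ii) under matched pairs, let $V_i^\circ$ be $\hat V_i$ computed from the uniform variables. Since $\hat F_k(X_l^k)\geq G_k(U_l^k)$, we have $\hat V_i\geq V_i^\circ$, with equality for continuous marginals. Let $H(v)$ be the proportion of pairs with $U_l^2\leq v<U_l^1$. For $v_i\in L$, (i) gives
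\[
|V_i^\circ-H(t_L)|\leq|G_1(v_i)-G_2(v_i)|+G_1(L)+G_2(L)\lesssim s^2/j.
\]
The variable $H(t_L)$ has mean $\sigma^2(t_L)$ and variance at most $s^2/n$. It is therefore within $s^2/j$ of its mean except with probability $O(j^{-18})$. So whp $|V_i^\circ-\sigma^2(t_L)|\lesssim s^2/j$ in all the cells considered. Under independent sampling, (i) gives the same bound for $\hat V_i=G_2(v_i)(1-G_2(v_i))$. Taking square roots proves (ii).
\end{proof}

Put $Z^*=a^*+b^*$. An event that holds whp has conditional probability given $\mathcal F$ tending to one in probability. Hence, for $\mathcal F$-measurable $x$ and fixed $\epsilon>0$,
\begin{equation}\label{eq:quantile}
\begin{aligned}
\tilde S^*\geq\xi\text{ whp and }\PP(\xi\geq x\mid\mathcal F)\geq\alpha+\epsilon&\quad\Longrightarrow\quad\tilde c\geq x\text{ whp},\\
\tilde S^*\leq\xi\text{ whp and }\PP(\xi>x\mid\mathcal F)\leq\alpha-\epsilon&\quad\Longrightarrow\quad\tilde c\leq x\text{ whp}.
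\end{aligned}
\end{equation}
Write $\hat S(E)$ and $\tilde S^*(E)$ for the contributions of the indices $i$ with $v_i\in E$. Since $\hat D_i\leq a_n(v_i)+b_n(v_i)$, \eqref{eq:moment} gives
\begin{equation}\label{eq:tails}
\hat S(\text{cells of index less than }j_n)=O_{\PP}(t_{j_n}^{3/2}).
\end{equation}

\subsection{Approximation on blocks}\label{sec:blocks}

In Sections~\ref{sec:blocks}--\ref{sec:upper}, the symbols $a,b,Z,a^*,b^*,Z^*,\sigma$ written without an argument denote values at $t_L$, where $L$ is the cell under consideration. Under an integral sign they are thus step functions.

Call a cell \emph{retained} if $j\geq j_n$ and $\sigma\geq sj^{-\rho}$. Put $\tau_L=\min\{\tau,j^\rho\}$ and $\tau_0=\min\{\tau,j_n^\rho\}$, so that $\tau_0\to\infty$. Divide each retained cell into equal intervals $I$, called \emph{blocks}, with
\[
h\tau_L\sigma/32\leq|I|\leq h\tau_L\sigma/16.
\]
This is possible because $h\tau_L\sigma\lesssim j^{-8}|L|$. The \emph{weight} of a set $E$ is $\mu(E)=\int_E\sigma$. For a block $I$, let $z_I=\inf_Id/\sigma$ and $\zeta_I=Z/\sigma$. On retained cells define
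\[
\Delta(v)=Z^*+d(v)-d(v+hb^*),\qquad
\chi(v)=\min\Bigl\{1,\Bigl(\frac{\tau_L}{\sigma}\bigl(Z+\tau_L\sigma-d(v)\bigr)-1\Bigr)_+\Bigr\}.
\]
The first function approximates $\hat\Delta_i$. The second is a smoothed lower bound for the selection indicator.

\begin{lemma}\label{lem:block}
On $\Omega$, every block $I$ satisfies
\begin{gather*}
\hat S(I)\leq\int_I(Z-d)_++O(j^{-\rho})\mu(I),\qquad
\hat S(I)\leq(\zeta_I-z_I+2)_+\,\mu(I),\\
\tilde S^*(I)\geq\int_I\chi\Delta_+-O(j^{-\rho})\mu(I).
\end{gather*}
\end{lemma}

\begin{proof}
Let $M=10sj^\rho$ and $\bar d=\min\{d,M\}$. Points within $O(hM)$ of $L$ lie in $L^+$. For $v=v_i\in L$ we have $\hat D_i=(G_1(v-hd(v))-G_2(v))/h$. Monotonicity of $G_1$ and Lemma~\ref{lem:coupling}(i) give, in every cell of index $j\geq j_n$,
\begin{equation}\label{eq:D}
\hat D_i\leq Z-\bar d(v)+2e,\qquad\text{and}\qquad\hat D_i\geq Z-d(v)-2e\ \text{ if }d(v)\leq M.
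\end{equation}
Suppose that $\chi(v)>0$. Then $d(v)<Z+\tau_L\sigma-\sigma/\tau_L\leq M/2$. Since $\tau\hat V_i^{1/2}\geq\tau_L\sigma-e$ and $\sigma/\tau_L\geq3e$, the index $i$ is selected. Let $w=v+hb^*-4he$. Then $G_2^*(w)\leq v-hb-2he<G_2(v)$, so $v_i^*>w$. If $d(w)\leq M$, it follows that
\[
\hat\Delta_i\geq\bigl(G_1^*(R(w))-G_1(R(v))\bigr)/h\geq Z^*+d(v)-d(w)-7e.
\]
If $d(w)>M$, then $Z^*+\bar d(v)-\bar d(w)<0$. So in all cases the $i$th summand of $\tilde S^*$ is at least $g(v_i)-7e$, where
\[
g(v)=\chi(v)\bigl(Z^*+\bar d(v)-\bar d(v+hb^*-4he)\bigr)_+.
\]

By \eqref{eq:slope}, the variation of $\bar d$ on an interval of length $\ell$ is at most $2\ell/h+M$. Similarly, the variation of $\chi$ on $I$ is at most $2\tau_L^2+1$. Thus the supremum and the variation on $I$ of both $g$ and $(Z-\bar d)_+=(Z-d)_+$ are $O(sj^{3\rho})$. On subintervals of $I$, the measure $G_2$ differs from Lebesgue measure by at most $2he$. Integration by parts shows that replacing $G_2$ by Lebesgue measure changes the integral over $I$ of either function by $O(hesj^{3\rho})$. Removing the shift $4he$ from $g$ costs no more. Since $\mu(I)\gtrsim hs^2j^{-2\rho}$ and $5\rho-1/4=-\rho$, these errors are $O(j^{-\rho})\mu(I)$. So is $eG_2(I)$. This proves the first and third bounds.

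The second bound follows from the first when $\zeta_I>z_I-1$. Otherwise $\hat S(I)=0$ by \eqref{eq:D}.
\end{proof}

Call a block \emph{near} if $z_I<\tau_L/8$, and \emph{far} otherwise. This classification is nonrandom. A \emph{run} is a maximal union of consecutive near blocks within one cell. From each run keep the points to the right of $\inf\{v\text{ in the run}:d(v)<\tau_L\sigma/8\}$, and let $A$ be the union of the resulting intervals. Only part of the first block of a run is discarded. By \eqref{eq:slope},
\begin{equation}\label{eq:A}
d\leq\tau_L\sigma/4\text{ on }A,\qquad d\geq\tau_L\sigma/8\text{ a.e.\ on the rest of the retained cells}.
\end{equation}
Define the identically distributed variables
\[
Y=\int_A(Z-d)_+,\qquad Y^*=\int_A(Z^*-d)_+.
\]

\begin{lemma}\label{lem:core}
$\displaystyle\int_A\chi\Delta_+\geq Y^*-O_{\PP}\Bigl(\sum_{I\text{ near}}\Phi(-\tau_L)\mu(I)+\sum_{\text{runs}}hs\sigma\Bigr)$.
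\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For $v\in A$ let $z=d(v)/\sigma$ and
\[
p(v)=\epsilon^{-1}\PP(\chi(v)<1)=\epsilon^{-1}\Phi(z-\tau_L+2/\tau_L).
\]
By \eqref{eq:A}, $p\leq1/(2\tau_L^2)$. As $\chi$ and $\Delta$ are independent, Markov's inequality conditional on $\Delta$ shows that $\int_A\chi\Delta_+\geq\int_A(1-p)\Delta_+$ with probability at least $1-\epsilon$.

Put $x=Z^*-d(v+hb^*)\leq Z^*$, so that $\Delta(v)=x+d(v)$. Considering the cases $x\leq0$ and $x>0$ gives
\[
(1-p)\Delta_+\geq x_+-(pZ^*-d(v)/2)_+.
\]
If $z\leq1/\tau_L$, the subtracted term has mean at most $p\sigma\lesssim\epsilon^{-1}\Phi(-\tau_L)\sigma$. If $z>1/\tau_L$, then $z/(2p)\geq\tau_L$, and its mean is at most $\E(Z^*-\tau_L\sigma)_+\leq\Phi(-\tau_L)\sigma$.

Finally, on the part of $A$ in one run, $x_+$ is the translate by $hb^*$ of the function $(Z^*-d)_+$, which takes values in $[0,|Z^*|]$. The two integrals over that interval differ by at most $h|b^*Z^*|$, whose mean is at most $hs\sigma$. Markov's inequality completes the proof.
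\end{proof}

\subsection{Three Gaussian lemmas}\label{sec:gauss}

The first lemma controls the contribution of far blocks to $\hat S$, however many there are.

\begin{lemma}\label{lem:ratio}
Let $(\zeta_k)$ be a finite Gaussian vector with standard normal coordinates and nonnegative correlations. Let $\mu_k>0$ and $y_k\geq y>0$. With the convention $0/0=0$,
\[
\E\,\frac{\sum_k\mu_k(\zeta_k-y_k)_+}{\sum_k\mu_k\1(\zeta_k>y_k)}\leq\frac1y.
\]
\end{lemma}

\begin{proof}
Let $H$ be the denominator. Regressing the other coordinates on $\zeta_k$ shows that $\E(1/H\mid\zeta_k=x)$ is nonincreasing for $x>y_k$. Conditionally on $\zeta_k>y_k$, it is therefore nonpositively correlated with $\zeta_k-y_k$. Since $\E(\zeta_k-y_k\mid\zeta_k>y_k)\leq1/y_k$, we get $\E[(\zeta_k-y_k)_+/H]\leq y^{-1}\E[\1(\zeta_k>y_k)/H]$. Multiply by $\mu_k$ and sum.
\end{proof}

The second lemma shows that selected blocks contribute to $\tilde S^*$ in proportion to their weight, however irregular $R$ is.

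\begin{lemma}\label{lem:gain}
Suppose that \eqref{eq:delta} holds with a fixed $\delta>0$, and let $\beta<1/2$. There is $c>0$ such that, for large $n$, every nonrandom union of blocks $E$ satisfies $\PP(\int_E\Delta_+\geq c\mu(E))\geq\beta$.
\end{lemma}

\begin{proof}
We have $\Delta(v)=a^*+(R(v+hb^*)-R(v))/h$. In both frameworks $\xi=a^*-\lambda_nZ^*$ is uncorrelated with $Z^*$, hence independent of it, and $b^*=(1-\lambda_n)Z^*-\xi$. Given $\xi$, the variable $\Delta(v)-\lambda_nZ^*$ is nondecreasing in $Z^*$. Therefore $\PP(|\Delta(v)|\leq t\sigma)\leq t/\lambda_n$ for $t>0$.

Let $\Delta'$ be $\Delta$ with $(a^*,b^*)$ negated. If $v$ and $v+hb^*$ lie in the same block, then $\Delta'(v+hb^*)=-\Delta(v)$. So if $h|b^*|\leq|I|/3$, then $\int_I\Delta_++\int_I\Delta'_+$ is at least the integral of $|\Delta|$ over the middle third of $I$.

Call a point $v$ of that middle third bad if $h|b^*|>|I|/3$ or $|\Delta(v)|\leq t\sigma$. Since $\sigma\asymp s$ and $\tau_0\to\infty$, this has probability at most $t/\lambda_n+o(1)$, uniformly in $v$. By Markov's inequality, with probability at least $1-2t/\lambda_n-o(1)$ the bad points in $E$ have weight at most $\mu(E)/6$. In that event $\int_E\Delta_++\int_E\Delta'_+\geq t\mu(E)/6$. The two integrals have the same law, so each is at least $t\mu(E)/12$ with probability at least $1/2-t/\lambda_n-o(1)$. Take $t$ small.
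\end{proof}

The third lemma is an elementary instance of the stratification method of \citet{DLS98}.

\begin{lemma}\label{lem:anti}
Let $\xi$ be standard normal and jointly Gaussian with $Z$, with $g=\Cov(Z,\xi)\geq0$ on $A$. Put $Y'=\int_Ag\1(Z>d)$. For every interval $H$ and every $y>0$, $\PP(Y\in H,\,Y'\geq y)\leq|H|/y$.
\end{lemma}

\begin{proof}
Condition on $Z-g\xi$, which is independent of $\xi$. Then $Y$ is a nondecreasing convex function of $\xi$ with left derivative $Y'$. The values of $\xi$ for which the event occurs have Lebesgue measure at most $|H|/y$, and the normal density is less than one.
\end{proof}

\subsection{Upper bounds on size}\label{sec:upper}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}(i)]
Take $j_n=\lceil\sqrt J\rceil$ and put $r=1/\tau+J^{-\rho}$. Since $|L|\asymp j^{19}/J^{20}$, we have $\sum_L|L|j^{-\rho}\leq\sum_L|L|/\tau_L\lesssim r$. By \eqref{eq:tails}, the cells with $j<j_n$ contribute $O_{\PP}(r)$ to $\hat S$. By \eqref{eq:D}, on $\Omega$ each other unretained cell contributes at most $2|L|(|Z|+2e)$, which has mean $O(|L|j^{-\rho})$. On retained cells outside $A$, \eqref{eq:A} gives $\E(Z-d)_+\lesssim1/\tau_L$ a.e. A retained cell contains at most $32|L|/(h\tau_L\sigma)$ runs, and $\Phi(-\tau_L)\leq1/\tau_L$. Lemmas~\ref{lem:block} and~\ref{lem:core} now yield
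\begin{equation}\label{eq:crude}
\hat S\leq Y+O_{\PP}(r),\qquad\tilde S^*\geq Y^*-O_{\PP}(r).
\end{equation}
These bounds hold in either sampling framework and do not involve $\eta$.

The hypotheses give $r=o(\eta^2)$, because $J^{-\rho}\asymp n^{-1/480}$. Choose $r'$ with $r\ll r'\ll\eta^2$, and fix a small $\epsilon>0$. Let $q$ be the $(1-\alpha-\epsilon)$-quantile of $Y$ and let $x=\max\{q,\eta\}$. By \eqref{eq:quantile} and \eqref{eq:crude}, whp rejection implies $Y>x-2r'$. So the rejection probability is at most
\[
\alpha+\epsilon+\PP(x-2r'<Y\leq x)+o(1).
\]
If $A$ is empty, the last probability is zero. Otherwise consider $\int\operatorname{sign}(v-u)\dd\mathcal B(u,v)$. Its variance is at most one, and its covariance with $Z(t)$ is
\[
2^{-1/2}\,\E|\1(U^1\leq t)-\1(U^2\leq t)|=\sqrt2\,\sigma^2(t).
\]
Taking its standardized version as $\xi$ in Lemma~\ref{lem:anti} gives $g\geq\sigma^2$. By the Cauchy-Schwarz inequality, $Y^2\leq Y'\int_AZ^2/\sigma^2$. The last integral is at most $1/\epsilon$ with probability at least $1-\epsilon$. Since $x-2r'\geq\eta/2$, the lemma gives
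\[
\PP(x-2r'<Y\leq x)\leq\epsilon+8r'/(\epsilon\eta^2)=\epsilon+o(1).
\]
Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition~\ref{prop:main}(i)]
Take $j_n=\lfloor(n^{3/2}\eta)^{1/60}\rfloor$, which tends to infinity and is $o(J)$. Fix $\epsilon>0$ with $\alpha+2\epsilon<1/2$. Constants may now depend on $\alpha$, $\delta$ and $\epsilon$. Since $\sigma^2\geq\delta s^2/2$, all cells with $j\geq j_n$ are retained. The ratios of $\sigma$ and of $\tau_L$ in adjacent retained cells tend to one uniformly, so neighboring blocks have comparable weights.

\emph{Step 1: the scale of negligible errors.} Let $W$ be the total weight of the near blocks, and put
\[
\bar W=W+\eta,\qquad N=n^{3/2}\bar W,\qquad K=\min\{\log N,\log(2+1/\eta)\},\qquad\gamma=\bar W/\sqrt K.
\]
Then $N\to\infty$. The cells of index at most $N^{1/60}$ have total weight $O(\bar WN^{-1/2})$. Also $\Phi(-\tau_L)\leq\Phi(-\tau)+j^{-\rho}$. Since $\kappa_n\to0$,
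\begin{equation}\label{eq:small}
t_{j_n}^{3/2}+\sum_{I\text{ near}}\bigl(j^{-\rho}+\Phi(-\tau_L)\bigr)\mu(I)\lesssim\bar W\bigl(N^{-\rho/60}+\Phi(-\tau)\bigr)=o(\gamma).
\end{equation}
In particular, the rightmost block has weight $o(\gamma)$.

\emph{Step 2: safe blocks.} Call a block \emph{safe} if it has a left neighbor $I'$, lying in a cell $L'$, with $\zeta_{I'}\geq z_{I'}-\tau_{L'}/2$. On $\Omega$ the values of $Z$ in adjacent cells differ by $O(e)$. So \eqref{eq:slope} gives $d\leq Z+\frac34\tau_L\sigma$ on a safe block, and $\chi=1$ there. Let $D$ be the total weight of the safe far blocks and $D'$ that of all safe blocks. Both are $\mathcal F$-measurable.

Let $W_1$ be the total weight of the first blocks of runs. Let $W_2$ be that of the far blocks whose left neighbor is near. We claim that $W_1\lesssim W_2+o(\gamma)$. A run that ends inside its cell is followed by a block counted in $W_2$. For a run that reaches the end of its cell there are three cases.
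\begin{itemize}
\item The next cell contains a far block. The first such block is counted in $W_2$.
\item The next cell consists of near blocks. The weight of one block is then at most a constant times the sum of $j^{-\rho}\mu(I)$ over that cell.
\item There is no next retained cell. The weight of one block is then $o(\gamma)$.
\end{itemize}
No block or cell is charged more than twice, so the claim follows from \eqref{eq:small}.

The right neighbor of a near block fails to be safe with probability at most $\Phi(-3\tau_0/8)\to0$. By Markov's inequality, whp $D\geq W_2/2$, and whp at least half of the weight of the right neighbors of near blocks is safe. Hence, whp,
\begin{equation}\label{eq:weights}
W_1\lesssim D+o(\gamma),\qquad W\lesssim D'+o(\gamma).
\end{equation}

\emph{Step 3: the statistic.} By \eqref{eq:tails} and \eqref{eq:small}, the unretained cells contribute $o_{\PP}(\gamma)$ to $\hat S$. By Lemma~\ref{lem:block}, \eqref{eq:A} and \eqref{eq:small}, the near blocks contribute at most $Y+o_{\PP}(W_1+\gamma)$.

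For far blocks we use the second bound of Lemma~\ref{lem:block}, with $z_I\geq\tau_0/8$. Those whose right neighbor is near or absent have total weight $O(W_1)+o(\gamma)$, so they contribute $o_{\PP}(W_1+\gamma)$. To the others apply Lemma~\ref{lem:ratio} with $y_I=z_I-2$. The correlations are nonnegative by \eqref{eq:Gamma}. If $\zeta_I>y_I$, the right neighbor of $I$ is safe and far, so the denominator in that lemma is $O(D)$. These blocks therefore contribute $O_{\PP}(1/\tau_0)D$. In view of \eqref{eq:weights}, there are constants $r_n\to0$ such that, whp,
\begin{equation}\label{eq:Supper}
\hat S\leq Y+r_n(\gamma+D).
\end{equation}

\emph{Step 4: the critical value.} Let $E$ be the union of the safe far blocks. Apply Lemma~\ref{lem:block} to these and to the near blocks, and then apply Lemma~\ref{lem:core}. We have $\sum_{\text{runs}}hs\sigma\lesssim W_1/\tau_0$. By \eqref{eq:small} and \eqref{eq:weights}, after enlarging $r_n$ we have, whp,
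\[
\tilde S^*\geq Y^*+\int_E\Delta_+-r_n(\gamma+D).
\]
Let $q_0$ and $q_1$ be the $\epsilon$- and $(1-\alpha-\epsilon)$-quantiles of $Y$. Lemma~\ref{lem:gain} applies conditionally on $\mathcal F$. Taking $\beta=\alpha+2\epsilon$ there and using \eqref{eq:quantile} twice gives, whp,
\[
\tilde c\geq\max\{q_0+cD,\,q_1\}-r_n(\gamma+D).
\]
Fix $\theta\in(0,1)$ so small that $\epsilon^\theta(1-\alpha-\epsilon)^{1-\theta}\geq1-\alpha-2\epsilon$, and put $q=\theta q_0+(1-\theta)q_1$. By (F2), $\PP(Y>q)\leq\alpha+2\epsilon$. The maximum above is at least $q+\theta cD$. Combining this with \eqref{eq:Supper}, we find that whp rejection implies $Y>q-2r_n\gamma$.

Applying Lemmas~\ref{lem:block} and~\ref{lem:gain} instead to all safe blocks gives $\tilde c\geq cD'/2$ whp. By \eqref{eq:weights} and $D\leq D'$, we then have $\max\{\tilde c,\eta\}\gtrsim\bar W+D$. By \eqref{eq:Supper}, whp rejection also implies $Y\geq c_1\bar W$, for a constant $c_1>0$. So the rejection probability is at most
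\begin{equation}\label{eq:last}
\alpha+2\epsilon+\PP\bigl(q-2r_n\gamma<Y\leq q,\ Y\geq c_1\bar W\bigr)+o(1).
\end{equation}

\emph{Step 5: anti-concentration.} Let $A_+=A\cap\{Z>d\}$. By the Cauchy-Schwarz inequality, $Y^2\leq\mu(A_+)\int_AZ^2/\sigma$, and the integral has mean at most $W$. Outside an event of probability $\epsilon$, therefore, $Y\geq c_1\bar W$ implies $\mu(A_+)\geq c_1^2\epsilon\bar W$. For a small constant $c_2>0$, the cells with $s^2<x:=c_2\bar W^{2/3}$ have total weight at most $c_1^2\epsilon\bar W/2$. Every near block has $hs^2\lesssim\mu(I)\leq W$, and so has $s^2\leq y:=\min\{1/2,c_3\bar W/h\}$ for a constant $c_3$. Thus the part of $A_+$ in cells with $x\leq s^2\leq y$ has weight at least $c_1^2\epsilon\bar W/2$. Moreover $y/x\lesssim\min\{\eta^{-2/3},N^{1/3}\}$, so $\log(2y/x)\lesssim K$.

Write $\bar u=u\wedge(1-u)$, and let $\xi$ be the standardized version of
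\[
\int_{x/2\leq\bar u\leq y}\bar u^{-3/2}Z(u)\dd u.
\]
By \eqref{eq:Gamma}, this integral has variance at most $16\log(2y/x)$ and has nonnegative covariance with every $Z(t)$. If $x\leq s^2\leq y$, then $\Gamma(t_L,u)\geq\delta s^2/4$ for $|u-t_L|\leq\delta s^2/4$, so its covariance with $Z(t_L)$ is at least $(\delta/4)^2s$. In Lemma~\ref{lem:anti} we thus have $g\gtrsim\sigma/\sqrt K$ on these cells.

It follows that, outside an event of probability $\epsilon$, $Y\geq c_1\bar W$ implies $Y'\gtrsim\gamma$. By that lemma, the probability in \eqref{eq:last} is at most $\epsilon+O(r_n)$. The rejection probability is at most $\alpha+3\epsilon+o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Lower bounds on size}\label{sec:lower}

From here on the Gaussian processes are no longer held constant on cells. Take $j_n=\lceil\sqrt J\rceil$ and $\nu=n^{-1/100}$. In every cell $e\leq J^{-1/4}=o(\nu)$. By Lemma~\ref{lem:coupling} and \eqref{eq:moment}, whp each $f\in\{a,b,a^*,b^*\}$ satisfies
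\begin{equation}\label{eq:sup}
\|f_n-f\|_\infty\leq\nu,\qquad\|f\|_\infty\leq\log n,\qquad\sup_{|u-v|\leq n^{-1/3}}|f(u)-f(v)|\leq\nu.
\end{equation}
Since $G_2^*(v_i^*-)\leq i/n=G_2(v_i)\leq G_2^*(v_i^*)$, it follows that, uniformly in $i$,
\begin{equation}\label{eq:order}
v_i=i/n+O(h\log n),\qquad v_i^*=v_i+hb^*(v_i)+O(h\nu).
\end{equation}
Also $\hat D_i\leq3\log n-d(v_i)$ and $\hat V_i\leq1$, so
\begin{equation}\label{eq:selected}
d(v_i)<\tau+3\log n\quad\text{for every selected }i.
\end{equation}
For a nonrandom Borel set $E\subset[0,1]$,
\begin{equation}\label{eq:riemann}
\frac1n\sum_{v_i\in E}Z(v_i)_+=\int_EZ(u)_+\dd u+O_{\PP}(\nu),
\end{equation}
and likewise for $Z^*$. To see this, divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals $I$, and use \eqref{eq:sup} together with $\sum_I\bigl|G_2(E\cap I)-|E\cap I|\bigr|=O_{\PP}(n^{-1/6})$. Put $Y_0=\int_{B_0}Z(u)_+\dd u$, and define $Y_0^*$ likewise. Since $\hat D_i=a_n(v_i)+b_n(v_i)$ for $v_i\in B_0$,
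\begin{equation}\label{eq:Slower}
\hat S\geq Y_0-O_{\PP}(\nu).
\end{equation}

Both constructions below take $R(u)=u-\dist(u,E)$ on $(0,1)$, for a closed set $E\subset[0,1]$ containing zero. This curve is nondecreasing and $2$-Lipschitz, with $B_0=E\cap(0,1)$. It is realized by a uniform $F_2$ and a continuous $F_1$ that equals $R$ on $(0,1)$.

\begin{lemma}\label{lem:lip}
For such configurations, suppose that $\tau\leq n^{1/500}$. Whp, every selected $i$ has $\dist(v_i,E)\leq n^{-2/5}$ and $\hat\Delta_i\leq n^{1/10}$. If also $v=v_i\in[n^{-1/3},1-n^{-1/3}]$, then
\[
d(v)\leq Z(v)+\tau\sigma(v)+O(\tau\nu),\qquad
\hat\Delta_i\leq Z^*(v)+d(v)-d(v+hb^*(v))+O(\nu).
\]
\end{lemma}

\begin{proof}
The bound on the distance follows from \eqref{eq:selected}. By \eqref{eq:order}, $R(v_i)$ and $R(v_i^*)$ are then within $o(n^{-1/3})$ of $v_i$. So \eqref{eq:sup} and \eqref{eq:order} give
\[
\hat D_i=Z(v_i)-d(v_i)+O(\nu),\qquad\hat\Delta_i=Z^*(v_i)+d(v_i)-d(v_i^*)+O(\nu).
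\]
Both bounds on $\hat\Delta_i$ follow, as $d$ is nonnegative and $h^{-1}$-Lipschitz. In the stated range, Lemma~\ref{lem:coupling}(ii) gives $\hat V_i^{1/2}\leq\sigma(v_i)+\nu$. The selection rule then gives the bound on $d(v)$.
\end{proof}

\begin{proof}[Proof of necessity in Proposition~\ref{prop:main}(i), and of Proposition~\ref{prop:main}(ii)]
Work along a subsequence on which $\kappa_n$ is bounded away from zero. Along it $\eta\to0$ and $\tau\leq\log n$. Take the product copula, and put
\[
K=\lfloor10^{-3}\log(1/\eta)\rfloor,\qquad w=4^{-K},\qquad E=\{0\}\cup\bigcup_{k=1}^K\,[2^{-k},\,2^{-k}+2^{k/2}w].
\]
Then $K\to\infty$ and $w\geq\eta^{1/500}\geq n^{-3/1000}$, so $\eta$ and $\nu$ are $o(w)$. The intervals are disjoint, and $\sigma(u)\asymp2^{-k/2}$ on the $k$th. Using \eqref{eq:Gamma},
\[
\int_E\sigma(u)\dd u\asymp Kw,\qquad\iint_{E^2}\Gamma\leq\Sigma^2:=2w^2\sum_{k,l\leq K}2^{-|k-l|/2}\asymp Kw^2.
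\]
By (F4), $\Var Y_0\leq\Sigma^2$, while $\E Y_0\asymp Kw$. So \eqref{eq:Slower} gives $\hat S>\eta$ whp.

By Lemma~\ref{lem:lip}, the selected $i$ with $v_i$ within $n^{-1/3}$ of the boundary of $E$ contribute $o(\nu)$ to $\tilde S^*$ whp. For every other selected $i$, the interval $((i-1)/n,i/n]$ lies in $E$. By \eqref{eq:sup}, we may replace $v_i$ in that lemma by any point of this interval. Since $\tau\nu=o(\sigma(u)/\tau)$ uniformly on $E\setminus\{0\}$, we obtain, whp,
\[
\tilde S^*\leq Y_0^*-\Xi+O(\nu),\qquad
\Xi=\int_E\1\bigl(Z(u)\leq-(\tau+1/\tau)\sigma(u)\bigr)Z^*(u)_+\dd u.
\]
Let $p=\Phi(-\tau-1/\tau)\asymp\Phi(-\tau)$. Then $\E\,\Xi\asymp pKw\asymp\kappa_n\Sigma$, and $\Var\Xi\leq p\Sigma^2$ by (F4). Since $pK\asymp\kappa_n\sqrt K\to\infty$, the ratio $\Xi/\E\,\Xi$ tends to one in probability. Thus there is a constant $c>0$ such that, whp,
\[
\tilde S^*\leq Y_0^*-3c\kappa_n\Sigma,\qquad\hat S\geq Y_0-c\kappa_n\Sigma.
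\]
Fix $\epsilon\in(0,\alpha)$ and let $q$ be the $(1-\alpha+\epsilon)$-quantile of $Y_0$. By \eqref{eq:quantile}, whp $Y_0\geq q-c\kappa_n\Sigma$ implies rejection. Since $\Gamma\geq0$, any $g$ in the Cameron-Martin unit ball has $\int_E|g|\leq(\iint_{E^2}\Gamma)^{1/2}\leq\Sigma$. So (F3) applies to $Y_0$, and the rejection probability is at least
\[
\Phi\bigl(\Phi^{-1}(\alpha-\epsilon)+c\kappa_n\bigr)-o(1).
\]
As $c$ does not depend on $\epsilon$, the lower limit exceeds $\alpha$ for small $\epsilon$. It equals one if $\kappa_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}(ii)]
Here $\tau\leq\eta^{-2}\leq n^{1/500}$, so $\tau\nu\to0$. For $\theta\in(0,1/4)$ let $O=(1/2,1/2+\theta)$. Whatever the copula, $\sqrt2\,b^*$ is a Brownian bridge. By continuity of its paths we can fix $\theta$ so small that the event
\[
\Omega^*=\{4\theta\leq|b^*(v)|\leq1/(2\theta)\text{ for all }v\in O\}
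\]
has probability at least $1-\alpha/2$. This event is independent of $\mathcal F$.

Choose integers $K$ with $\tau\ll K\ll\eta^{-2}$, and put $K'=\lceil\tau^2/\theta^2\rceil$. Divide $[0,1/2]$ into $K$ equal intervals and $[1/2,1]$ into $K'$ equal intervals. Define $C$ by drawing an interval with probability equal to its length, and then drawing two independent uniform points in it. The process $Z$ then consists of independent Brownian bridges on these intervals. Hence $\iint\Gamma\lesssim K^{-2}+K'^{-2}=o(\tau^{-2})$. On $O$ we have $\tau\sigma(v)\leq\theta/2$, and the suprema of $|Z|$ and $|Z^*|$ are $o_{\PP}(1)$. Put
\[
\Pi=\bigcup_{k\in\mathbb Z}[kh/\theta,\,kh/\theta+h\theta],\qquad E=([0,1]\setminus O)\cup(O\cap\Pi).
\]

Consider a selected $i$ with $v_i\in O$ at distance at least $n^{-1/3}$ from the endpoints of $O$. By Lemma~\ref{lem:lip}, whp every such $i$ has $d(v_i)\leq\theta$. On $\Omega^*$, the point $v_i+hb^*(v_i)$ is then at distance at least $2h\theta$ from $E$, and the lemma gives $\hat\Delta_i\leq-\theta+o_{\PP}(1)$ uniformly in $i$. So these indices contribute nothing to $\tilde S^*$. The indices with $v_i$ within $n^{-1/3}$ of $0$, $1$ or an endpoint of $O$ contribute $o(\nu)$. By Lemma~\ref{lem:lip} and \eqref{eq:riemann},
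\[
\tilde S^*\leq\int_{[0,1]\setminus O}Z^*(u)_+\dd u+O_{\PP}(\nu)\quad\text{on }\Omega^*.
\]
Let $m$ be the mean of this integral. By (F4) its standard deviation is $o(1/\tau)$, so \eqref{eq:quantile} gives $\tilde c\leq m+o_{\PP}(1/\tau)$. Also $m\gtrsim K^{-1/2}\gg\eta$. On the other hand, \eqref{eq:Slower} and (F4) give
\[
\hat S\geq m+(2\pi)^{-1/2}\int_{O\cap\Pi}\sigma(u)\dd u-o_{\PP}(1/\tau).
\]
The set $\Pi$ has density $\theta^2$ and period $h/\theta\ll1/K'$. So the last integral is of order $K'^{-1/2}\asymp1/\tau$, and the test rejects whp.
\end{proof}

\subsection{Fixed configurations}\label{sec:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
For sample sizes $5\leq m_1<m_2<\cdots$, put $x_k=5/(4m_k)$ and $y_k=(1+1/k)x_k$. We require $y_{k+1}<x_k$. Let $R$ be the continuous function that is zero on $[0,1-y_1]$, equal to $1-y_k$ on $[1-x_k,1-y_{k+1}]$, and linear on each $[1-y_k,1-x_k]$, with $R(1)=1$. It is nondecreasing and absolutely continuous, and $R(u)<u$ on $(0,1)$. Take $F_1=R$ on $[0,1]$, $F_2$ uniform, and the product copula.

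For $k\geq2$, the function $u-R(u)$ is bounded below on $[1/4,1-y_k]$ by its minimum $g_k>0$ over $[1/4,1-x_{k-1}]$. This minimum depends only on $m_1,\dots,m_{k-1}$. By Assumption~\ref{ass:tune}, we can choose $m_k$ recursively so that $h(\tau+3\log n)\leq g_k$ at $n=m_k$.

Now let $n=m_k$ and $k\to\infty$. By \eqref{eq:selected}, whp no $i$ with $v_i\in[1/4,1-y_k]$ is selected. By \eqref{eq:order}, whp every $i$ with $v_i<1/4$ has $v_i^*\leq1/2$, and hence $\hat R^*(i/n)=0$. Let $\Omega_k$ be the event that no $U_l^1$ exceeds $1-y_k$, no $U_l^2$ lies in $(1-y_k,1-x_k]$, and at least two $U_l^2$ exceed $1-x_k$. By the Poisson limit,
\[
\PP(\Omega_k)\to\exp(-5/4)\bigl(1-\tfrac94\exp(-5/4)\bigr)>0.101.
\]
On $\Omega_k$, every $i$ with $v_i>1-y_k$ has $\hat R(i/n)=1$, and so $\hat\Delta_i\leq0$. Therefore $\PP(\Omega_k,\,\tilde S^*>0)\to0$, which implies $\PP(\Omega_k,\,\tilde c>0)\to0$. On $\Omega_k$ the summand $i=n-1$ gives $\hat S\geq2^{-1/2}n^{-3/2}>\eta$. The result follows.
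\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Suppose that $\mathrm H_0$ is true. We first show that
\begin{equation}\label{eq:bootupper}
\tilde S^*\leq Y_0^*+o_{\PP}(1).
\end{equation}
Fix $x>0$ and put $g(u)=\min\{u-R(u),x\}$. By \eqref{eq:selected} and Assumption~\ref{ass:tune}, whp every selected $i$ has $g(v_i)<x$. Use $R(v_i^*)\leq v_i^*-g(v_i^*)$ together with \eqref{eq:sup} and \eqref{eq:order}. For such $i$ this gives
\[
\hat\Delta_i\leq Z^*(v_i)+|g(v_i)-g(v_i^*)|/h+\omega(2x)+O(\nu),
\]
where $\omega$ is the sum of the moduli of continuity of $a$ and $a^*$.

Each $v_i^*$ equals some $v_{i'}$ with $|i-i'|\leq k:=n\|G_2^*-G_2\|_\infty+1$. Hence
\[
\frac1{nh}\sum_i|g(v_i)-g(v_i^*)|\leq\frac{2k}{nh}\TV(g)=O_{\PP}(1)\TV(g).
\]
Since $g(u)-u$ is nonincreasing, the positive variation of $g$ is absolutely continuous with density at most one. This density vanishes a.e.\ where $g\in\{0,x\}$. So $\TV(g)\leq2|\{u:0<u-R(u)<x\}|+x$, which tends to zero with $x$. Apply \eqref{eq:riemann} to $\{g<x\}$, and let $n\to\infty$ and then $x\downarrow0$. This proves \eqref{eq:bootupper}.

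By \eqref{eq:crude}, \eqref{eq:Slower} and \eqref{eq:bootupper}, we have $Y_0\leq\hat S\leq Y$ and $Y^*\leq\tilde S^*\leq Y_0^*$, up to terms that are $o_{\PP}(1)$. The pairs $(Y,Y_0)$ and $(Y^*,Y_0^*)$ have the same law. Therefore
\[
\hat S=Y_0+o_{\PP}(1),\qquad\tilde S^*=Y_0^*+o_{\PP}(1).
\]
The law of $Y_0$ does not depend on $n$. If $|B_1|=0$ then $Y_0=0$, which proves (ii).

If $|B_1|>0$, then $\int_{B_0}Z(u)\dd u$ is a nondegenerate normal variable, because $\Gamma$ is continuous and nonnegative with $\Gamma(u,u)>0$ on $B_1$. As $Y_0$ dominates this variable, $Y_0$ is unbounded and $\PP(Y_0=0)\leq1/2$. The cdf of $Y_0$ is positive on $(0,\infty)$, since a centered Gaussian law charges every neighborhood of zero. By (F2) it is then continuous and strictly increasing there. By \eqref{eq:quantile}, $\tilde c$ converges in probability to the $(1-\alpha)$-quantile of $Y_0$, which is positive. This proves (i).

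Finally, suppose that $\mathrm H_1$ is true. By monotonicity, $R(u)>u$ on an interval. The cdfs $G_k$ and $G_k^*$ converge uniformly in probability to the uniform cdf. So $\hat R$ and $\hat R^*$ converge in probability to $R$ at its continuity points, and hence in $L^1[0,1]$. Thus $h\hat S\to\int_0^1(R(u)-u)_+\dd u>0$ and $h\tilde S^*\leq\|\hat R^*-\hat R\|_1\to0$ in probability. It follows that $h\max\{\tilde c,\eta\}\to0$ in probability, which proves (iii).
\end{proof}

\end{document}
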